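# Layer Metrics for the Contraction of Filippov Solutions in Multi-Modal Piecewise Smooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a contraction test for autonomous piecewise smooth (PWS) systems in $\mathbb R^n$ with finitely many transversally intersecting switching manifolds. The test is pointwise and linear in a metric that depends on the state and on the position inside the switching layers. If it is satisfied, the regularized dynamics converges to a contracting flow, even when solutions slide along intersections. If such sliding is impossible, this flow contains all Filippov solutions. Conversely, the test is necessary for contraction on compact sets, with an arbitrarily small loss of rate, under three assumptions: adjacent vector fields are never simultaneously tangent to their switching manifold; at each point all but at most two manifolds are crossed, and no sliding velocity is common to two; and the domain contains an equilibrium that is not a boundary equilibrium. On $\mathbb R^n$ with $n\ge3$ and without triple intersections, contraction generically implies these assumptions.

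## 1. Introduction

In a contractive system, the distance between any two trajectories decays exponentially. This gives convergence without prior knowledge of the limit, which is useful in tracking, observer design and synchronization.

For smooth dynamics, contraction is certified by a metric that decreases along the variational equation (Lohmiller and Slotine, 1998; Forni and Sepulchre, 2014), and converse theorems are known (Giesl, 2015). Piecewise affine systems were treated by Pavlov et al. (2007), and continuous PWS systems by di Bernardo et al. (2014). For bimodal Filippov systems, Fiore et al. (2016) used regularization to obtain conditions in a constant norm. Liu, Borchhardt and Stursberg (2025) extended the weighted Euclidean version to non-intersecting manifolds in $\mathbb R^n$ (their Theorem 3) and to two manifolds in $\mathbb R^2$ that are both crossed at their intersection (their Theorem 5). Mode-dependent norms were admitted by Burden et al. (2018), who exclude sliding and grazing and whose converse concerns a distance fixed in advance. Stiefenhofer (2025) used a weight that is continuous across the switching manifold, and Hanke et al. (2026) used piecewise quadratic functions to track a given periodic reference.

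The conditions of Liu et al. are far from necessary. They fail as soon as the normal speed increases at one crossing, and they do not allow a sliding solution to pass through an intersection. Both restrictions are removed here by letting the metric vary across the switching layers.

After the preliminaries in Sec. 2, the resulting test is shown in Sec. 3 to be sufficient for any number of transversal manifolds in $\mathbb R^n$. Where Filippov's sliding velocity is ambiguous, the conclusion concerns the solutions selected by regularization. Sec. 4 recovers both theorems of Liu et al. on open convex sets. It then proves the main result, Theorem 3: under Assumptions 1–3, the test is necessary and sufficient for contraction on compact sets and determines the supremum of the contraction rates. Sec. 5 contains examples, and Sec. 6 concludes the paper.

## 2. PWS Systems and Filippov Solutions

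Let $\mathcal C\subseteq\mathbb R^n$ be open and connected. Let $H_1,\dots,H_m:\mathcal C\to\mathbb R$ and $f_\sigma:\mathcal C\to\mathbb R^n$, $\sigma\in\{-1,1\}^m$, be smooth. The PWS system is

$$\dot x=f_\sigma(x),\qquad x\in\mathcal S_\sigma:=\{x\mid \sigma_kH_k(x)>0\text{ for all }k\}.\tag{1}$$

Write $\Sigma_k=\{H_k=0\}$ and $I(x)=\{k\mid H_k(x)=0\}$. The row vectors $\nabla H_k(x)$, $k\in I(x)$, are assumed linearly independent, so these $H_k$ can be completed to local coordinates near $x$.

For $s\in[-1,1]^m$, write $\partial_k=\partial/\partial s_k$ and define

$$F(x,s)=\sum_\sigma f_\sigma(x)\prod_{k=1}^m\frac{1+\sigma_ks_k}{2},\qquad g_k=\nabla H_k\,F,\qquad d_k=\partial_kF,$$

$$\Lambda(x)=\{s\in[-1,1]^m\mid s_k=\operatorname{sign}H_k(x)\text{ for }k\notin I(x)\}.$$

A *Filippov solution* is a locally absolutely continuous curve with $\dot x\in\mathcal F(x):=\operatorname{conv}F(x,\Lambda(x))$ almost everywhere. An *equilibrium* is a point with $0\in\mathcal F(x)$. Throughout, $\mathcal C$ is assumed forward invariant: every maximal Filippov solution in $\mathcal C$ is defined for all $t\ge0$.

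**Definition 1.** System (1) is *contractive on compact sets with rate $c>0$* if, for every compact $Y\subset\mathcal C$, there is $\alpha$ such that all Filippov solutions starting in $Y$ satisfy

$$\|x_a(t)-x_b(t)\|\le\alpha e^{-ct}\|x_a(0)-x_b(0)\|,\qquad t\ge0.\tag{2}$$

### 2.1 Sliding and Regularization

An *edge* at $x\in\Sigma_k$ is the segment between two vertices $\sigma^-,\sigma^+$ of $\Lambda(x)$ that differ only in the entry $\sigma_k^\pm=\pm1$. On an edge, $g_k$ is affine with end values $a_\pm=\nabla H_kf_{\sigma^\pm}$, and $d_k=(f_{\sigma^+}-f_{\sigma^-})/2$. The edge is called *repelling* if $a_-\le0\le a_+$.

A Filippov solution is called *blended* if $\dot x\in F(x,\Lambda(x))$ almost everywhere. This multi-affine convention goes back to Alexander and Seidman (1998); see also Jeffrey (2014). The derivative of an absolutely continuous function vanishes almost everywhere on its zero set, so every Filippov solution satisfies

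$$\nabla H_k(x(t))\,\dot x(t)=0\quad\text{for all }k\in I(x(t)),\text{ for almost all }t.\tag{3}$$

Let $\phi(u)=\max(-1,\min(1,u))$, applied componentwise. The regularization of (1) in the manner of Sotomayor and Teixeira (1996) is

$$\dot x=F_\epsilon(x):=F\big(x,\phi(H(x)/\epsilon)\big).\tag{4}$$

It is locally Lipschitz, and its flow is denoted by $\Phi^\epsilon_t$.

For $x$ in a compact set and small $\epsilon$, setting the coordinates $H_k$ with $|H_k(x)|<\epsilon$ to zero gives a point $z$ with $\|z-x\|=O(\epsilon)$ and $\operatorname{dist}(F_\epsilon(x),\mathcal F(z))=O(\epsilon)$. The perturbation theorems of Filippov (1988, §§7–8) therefore give the following fact.

**(F)** For compact $Y\subset\mathcal C$ and $T>0$, the solutions of (4) starting in $Y$ remain on $[0,T]$ in one compact subset of $\mathcal C$ for all small $\epsilon$. Their uniform limits as $\epsilon\to0$ are Filippov solutions.

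## 3. PWS Systems with Arbitrarily Many Switching Manifolds in $\mathbb R^n$

Let $M(x,s)$ be smooth, symmetric and positive definite on $\mathcal C\times[-1,1]^m$. For $K\subseteq\{1,\dots,m\}$, define

$$A_K=\sum_{k\in K}\big(g_k\,\partial_kM+Md_k\nabla H_k+\nabla H_k^Td_k^TM\big),$$

$$B=\sum_{i=1}^nF_i\,\frac{\partial M}{\partial x_i}+M\frac{\partial F}{\partial x}+\frac{\partial F}{\partial x}^TM,$$

$$\mathcal G_K=\{(x,s)\mid K\subseteq I(x),\ s\in\Lambda(x),\ |s_l|=1\text{ for }l\notin K\}.$$

The quantity $v^TA_Kv$ is the derivative of $v^TMv$ along the boundary-layer system

$$s_k'=g_k\ \ (k\in K),\qquad v'=\sum_{k\in K}d_k\nabla H_kv,\tag{5}$$

in which $x$ and the other entries of $s$ are frozen.

**Definition 2.** $M$ is a *layer metric with rate $c\in\mathbb R$* if $M\succeq\underline\beta I_n$ for some $\underline\beta>0$, and the following hold for all $K$, all $(x,s)\in\mathcal G_K$ and all $v\ne0$:

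- **(L1)** If $g_k\neq0$ or $\nabla H_kv\ne0$ for some $k\in K$, then $v^TA_Kv<0$.
- **(L2)** If $g_k=\nabla H_kv=0$ for all $k\in K$, then $v^T\partial_kM\,v=0$ for all $k\in K$.
- **(L3)** If $g_k=\nabla H_kv=0$ for all $k\in K$, then $v^TBv\le-2c\,v^TMv$.

For $K=\emptyset$, only (L3) remains. It is the usual contraction inequality for the mode $f_\sigma$ in its own metric $M(\cdot,\sigma)$. For $K\ne\emptyset$, the conditions are imposed only on the switching manifolds. Since $v^TA_Kv=0$ in the case of (L2), one has $A_K\preceq0$ on $\mathcal G_K$.

In the regularized dynamics, $A_K$ is evaluated at distance $O(\epsilon)$ from the manifolds and is divided by $\epsilon$. The next lemma controls the resulting error.

**Lemma 1.** Let $M$ be a layer metric with rate $c$, let $Y\subset\mathcal C$ be compact, and let $\theta>0$. For all small $\epsilon$ and all $x\in Y$,

$$\epsilon^{-1}A_K(x,s)+B(x,s)\preceq-2(c-\theta)M(x,s),\tag{6}$$

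where $s=\phi(H(x)/\epsilon)$ and $K=\{k\mid|H_k(x)|<\epsilon\}$.

*Proof.* Otherwise, (6) is violated along sequences $\epsilon_j\to0$, $x_j\to\bar x$, $s_j\to\bar s$ and unit vectors $v_j\to\bar v$, with $K$ fixed. Then $(\bar x,\bar s)\in\mathcal G_K$. Put

$$a(x,s,v)=v^TA_Kv=\sum_{k\in K}\big[g_k\,(v^T\partial_kMv)+2(v^TMd_k)(\nabla H_kv)\big].\tag{7}$$

The violation gives $a(x_j,s_j,v_j)\ge-O(\epsilon_j)$, so $a(\bar x,\bar s,\bar v)\ge0$. By (L1) and (L2), the factors $g_k$, $\nabla H_k\bar v$ and $\bar v^T\partial_kM\bar v$ vanish at the limit for all $k\in K$. Since $A_K\preceq0$ and $\bar v^TA_K\bar v=0$ there,

$$0=A_K\bar v=\sum_{k\in K}\nabla H_k^T\,(d_k^TM\bar v).$$

Linear independence gives $\bar v^TMd_k=0$. Both factors of every product in (7) thus vanish, and hence $\partial_xa(\bar x,\bar s,\bar v)=0$.

Use local coordinates containing $H_k$, $k\in I(\bar x)$, and obtain $z_j$ from $x_j$ by setting the coordinates $H_k$, $k\in K$, to zero. Then $(z_j,s_j)\in\mathcal G_K$ and $\|z_j-x_j\|=O(\epsilon_j)$. The mean value theorem gives

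$$a(x_j,s_j,v_j)\le a(z_j,s_j,v_j)+o(\epsilon_j)\le o(\epsilon_j).$$

Passing to the limit in the violated inequality yields $\bar v^TB\bar v\ge-2(c-\theta)\bar v^TM\bar v$, which contradicts (L3). $\square$

**Theorem 1.** Let $M$ be a layer metric with rate $c$. For every compact $Y\subset\mathcal C$ there is $\alpha$ such that, for all $T,\theta>0$ and all sufficiently small $\epsilon$,

$$\|\Phi^\epsilon_t(x_a)-\Phi^\epsilon_t(x_b)\|\le\alpha e^{-(c-\theta)t}\|x_a-x_b\|,\qquad x_a,x_b\in Y,\ t\in[0,T].$$

If $\mathcal C$ is convex and $M\preceq\overline\beta I_n$, one can take $\alpha=(\overline\beta/\underline\beta)^{1/2}$.

*Proof.* Since $\mathcal C$ is open and connected, there are a compact $Y_1\subset\mathcal C$ and a constant $L$ such that any $x_a,x_b\in Y$ are joined in $Y_1$ by a Lipschitz path $\gamma$ of length at most $L\|x_a-x_b\|$. For convex $\mathcal C$, take $L=1$. By (F), the Lipschitz map $X(t,r)=\Phi_t^\epsilon(\gamma(r))$ takes its values in a fixed compact set, on which (6) holds for small $\epsilon$.

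For every Lipschitz function $u$, the gradient of $\phi(u)$ equals $\mathbf 1_{\{|u|<1\}}\nabla u$ almost everywhere. Differentiate the integral equation of $X$ with respect to $r$, using Fubini's theorem and dominated convergence. For almost every $r$, the vector $v=\partial_rX$ is then absolutely continuous in $t$, and for almost every $t$,

$$\dot v=\frac{\partial F}{\partial x}v+\frac1\epsilon\sum_{k\in K}d_k\nabla H_kv,\qquad \dot s_k=\frac{g_k}{\epsilon}\,\mathbf 1_{\{k\in K\}}.$$

Here $s$ and $K$ are as in Lemma 1. Consequently,

$$\tfrac{d}{dt}\,v^TMv=v^T(\epsilon^{-1}A_K+B)v\le-2(c-\theta)\,v^TMv.$$

Let $\overline\beta$ bound $M$ on $Y_1\times[-1,1]^m$. Then $\|v(t,r)\|\le(\overline\beta/\underline\beta)^{1/2}e^{-(c-\theta)t}\|\gamma'(r)\|$, and integration over $r$ completes the proof. $\square$

**Theorem 2.** Let (1) have a layer metric with rate $c$.

1. Exactly one blended solution starts at each point of $\mathcal C$. It is the locally uniform limit of the solutions of (4).
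2. The blended solutions satisfy (2), with $\alpha$ as in Theorem 1.
3. Suppose that $F$ is affine in $s$, or that no vector of $\mathcal F(x)$ is tangent to all $\Sigma_k$, $k\in I(x)$, whenever $|I(x)|\ge2$. Then all Filippov solutions are blended, and hence satisfy (2).

*Proof.* By (F), Theorem 1 and the Arzelà–Ascoli theorem, every sequence $\epsilon_j\to0$ has a subsequence along which $\Phi^{\epsilon_j}$ converges locally uniformly. The limit $\Psi$ is a locally Lipschitz semiflow whose orbits are Filippov solutions satisfying (2). It remains to identify these orbits.

The tool is the error formula for Lipschitz semiflows (Bressan, 2000). Let $y$ be a Lipschitz curve on $[0,T]$, and let $\Psi_t$ be $L$-Lipschitz near its image for $t\le T$. Then

$$\|y(T)-\Psi_T(y(0))\|\le L\int_0^T\liminf_{h\downarrow0}\frac{\|y(t+h)-\Psi_h(y(t))\|}{h}\,dt.\tag{8}$$

This follows by differentiating the Lipschitz curve $t\mapsto\Psi_{T-t}(y(t))$. The same formula holds for $\Phi^\epsilon$, with $L$ independent of small $\epsilon$.

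Fix $x$, and consider $s\in\Lambda(x)$ such that

$$g_k(x,s)=0\quad\text{or}\quad s_k=\operatorname{sign}g_k(x,s),\qquad\text{for each }k\in I(x).\tag{9}$$

Such an $s$ exists: apply Brouwer's theorem on $\Lambda(x)$ to the map $s_k\mapsto\phi(s_k+g_k(x,s))$, $k\in I(x)$.

In local coordinates containing $H_k$, $k\in I(x)$, let $z_0(\tau)$ be the straight line starting at $x$ with velocity $F(x,s)$. Obtain $z_\epsilon$ from $z_0$ by adding $\epsilon s_k$ to each coordinate $H_k$. Then $H_k(z_\epsilon(\tau))=\tau g_k(x,s)+\epsilon s_k$. By (9), $\phi(H(z_\epsilon(\tau))/\epsilon)=s$ for small $\tau\geq0$ and $\epsilon$, so

$$\|\dot z_\epsilon-F_\epsilon(z_\epsilon)\|=O(\tau+\epsilon).$$

Applying (8) to $\Phi^{\epsilon_j}$ and passing to the limit gives

$$\Psi_h(x)=x+hF(x,s)+O(h^2)\quad\text{for every }s\text{ satisfying (9)}.\tag{10}$$

In particular, every orbit of $\Psi$ is blended.

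Conversely, let $y$ be a blended solution. For almost every $t$, one has $\dot y=F(y,s)$ with some $s\in\Lambda(y)$, and this $s$ satisfies (9) by (3). By (10), the integrand in (8) vanishes, so $y$ is an orbit of $\Psi$. Thus $\Psi$ does not depend on the subsequence, which proves 1 and 2.

For 3, the set $F(x,\Lambda(x))$ is convex if $F$ is affine in $s$ or if $|I(x)|\le1$. Under the second hypothesis of 3, (3) gives $|I(x(t))|\le1$ for almost every $t$. $\square$

## 4. Necessary and Sufficient Conditions for PWS Systems with Transient Intersections

Call $k\in I(x)$ *crossed at $x$* if $\nabla H_k(x)f\ne0$ for all $f\in\mathcal F(x)$.

**Assumption 1.** No edge has $a_-=a_+=0$.

**Assumption 2.** At each $x$, at most two indices in $I(x)$ are not crossed. If there are two, say $k$ and $l$, then no $f\in\mathcal F(x)$ satisfies $\nabla H_kf=\nabla H_lf=0$.

Assumption 1 is that of Liu et al. (2025). Their Assumption 2 is the special case of the present one in which $n=m=2$ and both manifolds are crossed. Here a solution may slide into an intersection on one manifold and leave on the same or another one.

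Assumption 2 implies the hypothesis of part 3 of Theorem 2. It also implies

$$\text{for }s\in\Lambda(x),\text{ at most one of the }g_k(x,s),\ k\in I(x),\text{ vanishes.}\tag{11}$$

Below, a neighborhood $U$ of $x_0$ is always taken so small that $\Lambda(x)\subseteq\Lambda(x_0)$ for $x\in U$. The first step is a function that decreases along all the systems (5) at once. It comes from the classical fact that a nonvanishing one-form in two variables has an integrating factor.

**Lemma 2.** Under Assumption 2, each $x_0\in\mathcal C$ has a neighborhood $U$ and a smooth function $W$ on $U\times[-1,1]^m$ such that

$$\partial_kW=-\mu_kg_k\quad\text{on }U\times\Lambda(x_0),\qquad k\in I(x_0),\tag{12}$$

with smooth functions $\mu_k>0$.

*Proof.* Fix the entries $s_l$, $l\notin I(x_0)$, at their values in $\Lambda(x_0)$; $W$ will not depend on them. First, a function $W_0$ is constructed that satisfies (12) for the uncrossed indices. If there are none, take $W_0=0$. If there is one, take $W_0=-\int_0^{s_k}g_k\,ds_k$.

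Suppose there are two, $k$ and $l$, and regard $x$ and the other entries of $s$ as parameters. By Assumption 2 and convex separation, a unit vector $\ell\in\mathbb R^2$ satisfies $\ell\cdot(g_k,g_l)>0$ near $\{x_0\}\times\Lambda(x_0)$. Choose orthonormal coordinates $(y_1,y_2)$ in the $(s_k,s_l)$-plane with first axis $\ell$. Then

$$g_k\,ds_k+g_l\,ds_l=G_1\,dy_1+G_2\,dy_2,\qquad G_1>0\text{ near }[-1,1]^2.$$

Let $b$ be a smooth function, compactly supported in $y$, that equals $G_2/G_1$ near the square. Let $Z(y)$ be the value at $y_2=0$ of the solution of $dy_1/dy_2=-b$ through $y$. The function $Z$ is smooth in $y$ and the parameters, with $Z_{y_1}>0$ and $Z_{y_2}=bZ_{y_1}$. Thus $W_0=-Z$ satisfies (12) with $\mu_k=\mu_l=Z_{y_1}/G_1$.

For each crossed index $j$, the function $g_j$ has a constant sign $e_j$ near $\{x_0\}\times\Lambda(x_0)$. Put $W=W_0-\kappa\sum_je_js_j$. For small $U$ and large $\kappa$, $\partial_jW$ has the sign $-e_j$, which gives (12) for $j$ as well. $\square$

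The lemma shows that the test contains the earlier conditions. For $Q\succ0$, let $\mu_Q$ be the matrix measure of the norm $\|Qv\|$, so that $\mu_Q(A)\le-c$ means $Q^2A+A^TQ^2\preceq-2cQ^2$.

**Proposition 1.** Let $\mathcal C$ be convex and let Assumptions 1 and 2 hold. Suppose that $\mu_Q(\partial f_\sigma/\partial x)\le-c$ on $\bar{\mathcal S}_\sigma\cap\mathcal C$ for all $\sigma$, and that $\mu_Q(d_k\nabla H_k)\le0$ on every edge. Then, for each $\theta>0$, there is a layer metric with rate $c-\theta$ and $e^{-\theta}Q^2\preceq M\preceq e^\theta Q^2$. Hence (2) holds on all of $\mathcal C$ with rate $c$ and $\alpha=\|Q\|\|Q^{-1}\|$.

*Proof.* Take a locally finite, compactly supported partition of unity $\chi_p(x)$, $p\ge1$, subordinate to the neighborhoods of Lemma 2. Put $W=\sum_p\eta_p\chi_pW_p$. Choose $\eta_p>0$ so small that the $p$-th term and its $x$-derivative along $F$ are bounded in modulus by $2^{-p}\theta$. The identity (12), with positive $\mu_k$, persists for $k\in I(x)$ and $s\in\Lambda(x)$.

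For $M=e^WQ^2$, (L2) follows from (12). Condition (L3) holds with rate $c-\theta$, because $\partial F/\partial x$ is a convex combination of the Jacobians of adjacent modes. Moreover,

$$e^{-W}v^TA_Kv=\sum_{k\in K}\big[-\mu_kg_k^2\|Qv\|^2+2(v^TQ^2d_k)(\nabla H_kv)\big].$$

All terms are nonpositive, since $d_k$ is a convex combination of its values on edges. The sum is negative if some $g_k\ne0$.

Otherwise, for nonempty $K$, (11) gives $K=\{k\}$. Then $s$ lies on an edge, and $d_k\ne0$ by Assumption 1. The edge inequality forces $Q^2d_k=-\kappa\nabla H_k^T$ with $\kappa>0$, which proves (L1). The last claim follows from Theorem 2 as $\theta\to0$. $\square$

These hypotheses are those of Theorem 3 of Liu et al. (2025). In their Theorem 5, the edge inequality follows by adding the two inequalities imposed on each half of a switching curve. Both theorems are therefore recovered on open convex sets.

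For the converse, call a smooth positive definite $M$ on $U\times[-1,1]^m$ *admissible* if it satisfies (L1) and (L2). These conditions are linear in $M$ and contain no $x$-derivative of $M$. Admissibility is thus preserved under partitions of unity in $x$ and under multiplication by positive smooth functions of $x$.

**Lemma 3.** If Assumption 2 holds and no edge is repelling, then each $x_0\in\mathcal C$ has a neighborhood with an admissible $M$.

*Proof.* Suppose that $g_k(x_0,\cdot)$ vanishes at a point $s^e$ of an edge $e$ in direction $k$. Since $e$ is not repelling, $a_+<a_-$. The zero is therefore unique, and $d(x)=(f_{\sigma^+}-f_{\sigma^-})/2$ satisfies $\nabla H_kd<0$ near $x_0$. For a constant $P\succ0$, define

$$\Pi=I_n-\frac{d\,\nabla H_k}{\nabla H_kd},\qquad N_e(x)=\Pi^TP\,\Pi+\nabla H_k^T\nabla H_k\succ0.\tag{13}$$

Then $N_ed=(\nabla H_kd)\nabla H_k^T$; compare Fiore et al. (2016, Prop. 3). Indicating the metric in brackets, one has on this edge

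$$v^TA_{\{k\}}[N_e]\,v=2(\nabla H_kd)(\nabla H_kv)^2.\tag{14}$$

Take $P=I_n$. By (11), the finitely many points $s^e$ are distinct. Choose cutoff functions $\chi_e(s)\in[0,1]$ with disjoint supports, equal to one on small open balls $O_e$ around $s^e$. With $W$ from Lemma 2 and $\lambda>0$, put

$$M_0=I_n+\sum_e\chi_e\,(N_e-I_n),\qquad M=e^{\lambda W}M_0.$$

Then

$$e^{-\lambda W}v^TA_K[M]v=v^TA_K[M_0]v-\lambda\sum_{k\in K}\mu_kg_k^2\;v^TM_0v.\tag{15}$$

Suppose first that $K=\{k\}$ and $s\in O_e$ for an edge $e$ in direction $k$. Then $(x,s)\in\mathcal G_K$ places $s$ on that edge. Condition (L1) follows from (14) and (15), and (L2) follows from (12).

The remaining pairs $(K,s)$ with $K\ne\emptyset$ and $(x_0,s)\in\mathcal G_K$ form a compact set, on which $\sum_{k\in K}g_k(x_0,s)^2>0$ by (11). This sum is bounded away from zero for $x$ near $x_0$. Hence (15) is negative definite for these pairs once $\lambda$ is large, and (L2) is vacuous for them. $\square$

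**Assumption 3.** $\mathcal C$ contains an equilibrium $x^*$ that is not a boundary equilibrium. That is, if $I(x^*)\ne\emptyset$, then $f_\sigma(x^*)\ne0$ for all vertices $\sigma$ of $\Lambda(x^*)$.

Assumption 2 gives $|I(x^*)|\le1$. If $x^*\in\mathcal S_\sigma$, let $J^*$ be the Jacobian of $f_\sigma$ at $x^*$.

If $I(x^*)=\{k\}$ and the edge at $x^*$ is not repelling, then $a_->0>a_+$. The equation $g_k(x,s)=0$ then defines a smooth function $s(x)$ on $\Sigma_k$ near $x^*$. In this case, let $J^*$ be the linearization of the sliding field $F(x,s(x))$ on the tangent space $\ker\nabla H_k(x^*)$.

**Lemma 4.** Let Assumptions 2 and 3 hold, let no edge be repelling, and let all eigenvalues of $J^*$ have real part less than $-c$. Then there is an admissible $M$ near $x^*$ that satisfies (L3) with rate $c$.

*Proof.* Choose $c'>c$ and $P\succ0$ such that $v^TPJ^*v\le-c'v^TPv$ on the domain of $J^*$. If $I(x^*)=\emptyset$, take $M=P$. Otherwise, use (13) with this $P$ and put

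$$M=\exp\big(W+\kappa s_kH_k(x)\big)\,N_e(x).$$

Since $H_k=0$ on $\mathcal G_{\{k\}}$, this $M$ is admissible for every $\kappa$, by (12), (14) and (15).

Consider (L3) at $x^*$. For $K=\{k\}$, the condition $g_k=0$ forces $s=s(x^*)$, where $F=0$. For tangent $v$, the vector $J^*v-\frac{\partial F}{\partial x}v$ is a multiple of $d$, and $v^TMd=0$. Therefore

$$v^TBv=2v^TMJ^*v=2e^Wv^TPJ^*v\le-2c'v^TMv.$$

For $K=\emptyset$ and $s_k=\pm1$, the only term of $B(x^*,s)$ that depends on $\kappa$ is $-\kappa|a_\pm|M$, and $M(x^*,s)$ does not depend on $\kappa$. For large $\kappa$, (L3) thus holds at $x^*$ with rate $c'$.

For each $K$, the triples $(x,s,v)$ with $\|v\|=1$ to which (L3) applies form a closed set. By compactness, (L3) holds with rate $c$ near $x^*$. $\square$

**Theorem 3.** Let Assumptions 1–3 hold and let $c_0>0$. The following are equivalent.

- **(i)** System (1) is contractive on compact sets with every rate $c\in(0,c_0)$.
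- **(ii)** For every $c\in(0,c_0)$, system (1) has a layer metric with rate $c$.
- **(iii)** No edge is repelling, $x^*$ is Lyapunov stable and attracts all Filippov solutions, and all eigenvalues of $J^*$ have real part at most $-c_0$.

*Proof.* (ii)⇒(i) follows from Theorem 2.

(i)⇒(iii). By (2), solutions are unique in forward time, and $x^*$ is stable and attracts all of them.

Suppose that an edge at $x_0\in\Sigma_k$ is repelling. By Assumption 1, after replacing $H_k$ by $-H_k$ if necessary, $a_-(x_0)\le0<a_+(x_0)$. The point $x_0$ lies in the closure of

$$\Gamma=\{x\in\Sigma_k\mid\sigma_l^+H_l(x)>0\text{ for all }l\ne k\}.$$

From each point of $\Gamma$ near $x_0$, one solution enters $\mathcal S_{\sigma^+}$. If $a_-<0$ at such a point, a second solution enters $\mathcal S_{\sigma^-}$. If $a_-$ vanishes on a relatively open set of such points, a second solution follows $f_{\sigma^-}$ inside $\Gamma$. Uniqueness excludes both cases, so there are $z_j\in\Gamma$ with $z_j\to x_0$ and $0<a_-(z_j)\to0$.

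Compare the solutions starting at $z_j$ and $z_j-\delta\nu$, where $\nu$ is the unit vector along $\nabla H_k(z_j)^T$. The second reaches $\Gamma$ at time $\delta\|\nabla H_k(z_j)\|/a_-(z_j)+o(\delta)$. At that time, the first has distance $\delta a_+(z_j)/a_-(z_j)+o(\delta)$ from $\Sigma_k$. Letting $\delta\to0$ in (2) gives $\alpha\ge a_+(z_j)/a_-(z_j)\to\infty$, a contradiction.

Thus $J^*$ is defined. Differentiating (2) at $x^*$, within the mode or the sliding manifold, gives $\|e^{J^*t}\|\le\alpha e^{-ct}$ for each $c\in(0,c_0)$. The eigenvalue bound follows.

(iii)⇒(ii). Fix $c\in(0,c_0)$. Glue the matrices of Lemmas 3 and 4 by a partition of unity in $x$, using only the matrix of Lemma 4 near $x^*$. The result $M_1$ is admissible on $\mathcal C$ and satisfies (L3) on a neighborhood $U^*$ of $x^*$.

The metric is now weighted by a Lyapunov function, a device familiar from the smooth theory. The converse Lyapunov theorem of Teel and Praly (2000) applies to upper semicontinuous inclusions with nonempty compact convex values. If $x^*$ is asymptotically stable for all solutions, with domain of attraction $\mathcal C$, it gives a smooth $V:\mathcal C\to[0,\infty)$ that vanishes only at $x^*$, has compact sublevel sets, and satisfies

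$$\nabla V(x)f\le-V(x)\qquad\text{for all }f\in\mathcal F(x).$$

Choose $\delta>0$ with $\{V\le\delta\}\subset U^*$. By compactness, there is a positive nondecreasing function $L(r)$ such that

$$B[M_1]+2cM_1\preceq L(r)M_1,\qquad I_n\preceq L(r)M_1\qquad\text{on }\{V\le r\}\times[-1,1]^m.$$

Choose a smooth nondecreasing $\rho$ with $e^{\rho(r)}\ge L(r)$ for $r\ge0$ and $r\rho'(r)\ge L(r)$ for $r\ge\delta$. Then $M=e^{\rho(V)}M_1$ is admissible and $M\succeq I_n$. For $s\in\Lambda(x)$,

$$B[M]+2cM\preceq e^{\rho(V)}\big(B[M_1]+2cM_1-V\rho'(V)M_1\big).$$

This gives (L3) on $U^*$ because $\rho'\ge0$, and elsewhere by the choice of $\rho$. $\square$

Without triple intersections, the assumptions are generically consequences of contraction itself.

**Corollary 1.** Let $\mathcal C=\mathbb R^n$ with $n\ge3$, and fix $H$ with $|I(x)|\le2$ for all $x$. There is a residual set of tuples $(f_\sigma)$, in the compact-open $C^\infty$ topology, with the following property. A forward complete system in this set is contractive on compact sets if and only if it satisfies Assumption 2 and has a layer metric with positive rate.

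*Proof.* Sufficiency is Theorem 2. For necessity, let $\mathcal O$ be the set of systems that have one of the following:

- (a) an edge with $a_-<0<a_+$;
- (b) a point $x\in\Sigma_k\cap\Sigma_l$ at which the four adjacent vectors $f_\sigma$ are affinely independent, and $0$ is interior to the convex hull of the points $p_\sigma=(\nabla H_kf_\sigma,\nabla H_lf_\sigma)\in\mathbb R^2$.

The set $\mathcal O$ is open, and its systems have non-unique solutions. This is clear in case (a). In case (b), the equations $\sum\lambda_\sigma=1$ and $\sum\lambda_\sigma p_\sigma=0$ have rank three and a positive solution. They therefore have two distinct smooth positive solutions near $x$. These define two vector fields on $\Sigma_k\cap\Sigma_l$ with values in $\mathcal F$, which differ at $x$ by affine independence.

A system violating Assumption 1 lies in $\bar{\mathcal O}$, since small constant offsets produce (a).

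If Assumption 2 fails, then $\sum\lambda_\sigma p_\sigma=0$ at some intersection point for some convex weights. Perturb the weights to be positive. Add small constants so that the four $f_\sigma$ are affinely independent and the $p_\sigma$ affinely span $\mathbb R^2$, which is possible because $n\ge3$. Subtracting a small common vector then restores $\sum\lambda_\sigma p_\sigma=0$ and produces (b). This system also lies in $\bar{\mathcal O}$.

Consequently, every contractive system outside the nowhere dense set $\partial\mathcal O$ satisfies Assumptions 1 and 2.

The systems for which some $f_\sigma$ vanishes somewhere on a given compact part of $\Sigma_k$ form a closed set. Its interior is empty, since $f_\sigma(\Sigma_k)$ has measure zero. Boundary equilibria therefore occur only on a meager set.

Finally, (2) gives $\|x(t+\tau)-x(t)\|=O(e^{-ct})$ uniformly in $\tau\in[0,1]$. Each solution thus converges, and its limit is an equilibrium. Outside the two exceptional sets, Assumptions 1–3 hold and Theorem 3 applies. $\square$

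In the plane, Assumption 2 can fail only if an intersection point is an equilibrium.

**Remark 1.** The number two in Assumption 2 cannot be raised to three in Lemma 3. In $\mathbb R^3$, let $H_k=x_k$ and $R(x_1,x_2,x_3)=(x_3,x_1,x_2)$. Define constant fields by $f_{R\sigma}=Rf_\sigma$ and

$$f_{+++}=f_{---}=(1,1,1),\qquad f_{-++}=(1,-10,10),\qquad f_{--+}=(1,-3,3).$$

Every edge has $a_-a_+>0$, and a manifold is crossed at each nonzero point of the axes. Also $0\notin\mathcal F(0)$, because all coordinate sums are positive.

The solution from $p=(-6,10,0)$ passes through $(-5,0,10)$ and reaches $\frac52Rp$. By scaling, it extends backward to the origin in finite time. Together with $t(1,1,1)$, this gives two blended solutions from the origin. If $M$ were admissible near the origin, then $M(0,\cdot)$ would be a layer metric with rate $0$, contradicting Theorem 2.

## 5. Examples

### 5.1 Example 1

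In $\mathbb R^2$, let $H_k=x_k$ and

$$F(x,s)=-x+(4+s_1+s_2,\ s_1-2s_2)^T.$$

Solutions slide along $\Sigma_2$ through the origin, which is excluded in Liu et al. (2025). The matrix $d_1\nabla H_1$ has the eigenvalue $1$, so its measure is positive in every norm. A crossing of $\Sigma_1$ multiplies a small displacement along $(1,1)$ by $3/2$ or $2$, to first order and in arbitrarily short time. No continuous Riemannian or Finsler metric is therefore contracting.

Put $u=s_1-2s_2$ and $\vartheta=v_1+v_2/2$, and define

$$q=\vartheta^2+v_2^2,\qquad w=-2s_1+u^2/20,\qquad v^TMv=e^wq.$$

On $\Sigma_1$ one has $g_1\ge2$ and $\partial_1w\le-1.7$. On $\Sigma_2$ one has $g_2=u$. On the respective manifolds, and for all $s$,

$$e^{-w}v^TA_{\{1\}}v\le-3.4q+3\vartheta^2+\tfrac12\vartheta v_2-v_2^2\le-0.15q,$$

$$e^{-w}v^TA_{\{2\}}v=-\tfrac15u^2q-4v_2^2.$$

Since $A_{\{1,2\}}$ is their sum, (L1) holds. Also $\partial_2M=0$ when $u=0$, and $B=-2M$. The manifold $\Sigma_1$ is crossed everywhere. By Theorem 2, all Filippov solutions satisfy (2) on $\mathbb R^2$ with $c=1$ and a single constant $\alpha$.

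### 5.2 Example 2

In $\mathbb R^3$, let $H_1=x_1$, $H_2=x_2$ and

$$F(x,s)=-x+(-s_1,\,-s_2,\,s_1s_2)^T.$$

On the $x_3$-axis, Filippov's convention gives only $\dot x_3\in-x_3+[-1,1]$, so Filippov solutions are not unique. Put

$$\vartheta=v_3+s_2^3v_1+s_1^3v_2,\qquad q=\vartheta^2+v_1^2+v_2^2,\qquad v^TMv=e^{5\|s\|^2}q.$$

For $K=\{1\}$ and $s_2=\pm1$, (5) gives $\vartheta'=-3s_1^3v_2$. Hence

$$e^{-5\|s\|^2}v^TA_Kv\le-7s_1^2q-2v_1^2.$$

The case $K=\{2\}$ is symmetric. For $K=\{1,2\}$,

$$\vartheta'=(s_2-4s_2^3)v_1+(s_1-4s_1^3)v_2,\qquad 2\vartheta\vartheta'\le9\|s\|^2\vartheta^2+v_1^2+v_2^2,$$

and therefore

$$e^{-5\|s\|^2}v^TA_Kv\le-\|s\|^2q-v_1^2-v_2^2.$$

Since $g_k=-s_k$ on $\Sigma_k$, this proves (L1). Moreover, $\partial_kM=0$ at $s_k=0$, and $B=-2M$. The blended solutions are thus unique and contract globally with rate $1$, including those that slide along the intersection.

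### 5.3 Example 3

For their two examples, Liu et al. (2025) certify the rates $0.5$ and $1.87$. Both systems satisfy Assumptions 1–3 and the hypotheses of Proposition 1. Their equilibria lie inside a mode, with

$$J^*=\begin{bmatrix}-2&1\\0&-1\end{bmatrix}\qquad\text{and}\qquad J^*=\begin{bmatrix}-2&-4\\3&-4\end{bmatrix}.$$

The eigenvalues are $-2,-1$ and $-3\pm\mathrm i\sqrt{11}$. By Theorem 3, the suprema of the contraction rates on compact sets are exactly $1$ and $3$, and layer metrics certify every smaller positive rate.

## 6. Conclusion

A metric that varies across the switching layers gives one contraction test for crossing, sliding, tangency and transversal intersections. The test certifies the flow selected by regularization, and it certifies all Filippov solutions when intersections admit no sliding. Under Assumptions 1–3, it is also necessary for contraction on compact sets and yields the supremum of the rates. The converse has not been proved for boundary equilibria, for sliding along intersections, or for points with three uncrossed manifolds. Remark 1 shows that the last case needs a further condition.
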